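# When Does Heavy Ball Momentum Change the Minimizer? A Sharp Threshold in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Population phase retrieval and rank-one matrix approximation each have two global minimizers, $\pm w_*$. Gradient descent with a small step size finds the one on the same side as its initial point. We ask whether Heavy Ball, with step size $\eta$ and momentum parameter $\beta$, finds the same one. The answer changes at $1-\beta\asymp\eta^{3/2}$, far beyond the onset of oscillation at $1-\beta\asymp\eta^{1/2}$.

If $1-\beta\ge C\eta^{3/2}$, the signal $\langle w_t,w_*\rangle$ never changes sign, and the local convergence exponent holds from the first iteration, up to an absolute constant. If $1-\beta\le c\eta^{3/2}$, the signal can change sign. When $1-\beta$ is also at least a fixed power of $\eta$, an open set of small initial points converges to the opposite minimizer.

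As a consequence, Heavy Ball with fixed parameters solves rank-one approximation with eigengap $\Delta$ from a random start in $\tilde O(\Delta^{-3/4})$ iterations. The exponent $3/4$ is optimal among small-step tunings that preserve the sign. The proofs use a Lyapunov function that comes from an integrable system.

## 1 Introduction

Momentum is usually analyzed as a way of reaching a solution sooner. On a non-convex problem it may also change which solution is reached. We determine when this happens for
$$
f(w):=\tfrac14\|w\|^4-\tfrac12 w^\top Mw,\qquad w\in\mathbb R^d,\quad d\ge2. \tag{1}
$$
Here $M$ is symmetric with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$, and $\Delta:=1-\lambda_2$. The global minimizers are the unit top eigenvectors $\pm w_*$.

Up to an additive constant, (1) is the rank-one approximation loss $\frac14\|ww^\top-M\|_F^2$. For $M=\frac13I_d+\frac23w_*w_*^\top$, the function $3f$ is, up to an additive constant, the population loss of Gaussian phase retrieval.

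> **Algorithm 1: Heavy Ball (Polyak, 1964).**
> Fix $\eta>0$ and $\beta\in[0,1]$, and set $w_{-1}=w_0$. For $t\ge0$, let
> $$w_{t+1}=w_t-\eta\nabla f(w_t)+\beta(w_t-w_{t-1}).$$

Wang & Abernethy (2020) study how quickly Algorithm 1 reaches a benign region around $\pm w_*$ in phase retrieval. They allow any $\beta\in[0,1]$ in this stage. After their Theorem 1, whose proof is subject to an erratum, they state that the signal $\langle w_t,w_*\rangle$ keeps its initial sign.

Energy considerations give no reason to expect this. A small initial point has $f(w_0)\approx0$, while the pass between the two minimizers has height $-\lambda_2^2/4$. When $1-\beta\ll\sqrt\eta$, the ball oscillates many times with enough energy to cross. We therefore ask:

*How much momentum can Heavy Ball use and still select the same minimizer as gradient descent?*

The threshold is $1-\beta\asymp\eta^{3/2}$.

* **Above the threshold (Theorem 1),** the sign is preserved from every initial point in the unit ball. For phase retrieval with random initialization, the iterate enters the $\zeta$-ball around that minimizer, and stays there, after $O\big((\frac{1-\beta}{\eta}+\frac1{1-\beta})\log\frac d\zeta\big)$ iterations. The best choice of $\beta$ gains a factor of order $\eta^{-1/2}$ over gradient descent. The gain in the bound of Wang & Abernethy is at most $2$.
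* **Below the threshold (Theorem 2),** the sign can change for every $M$ of rank at least two, including phase retrieval. Heavy Ball can then converge to the opposite minimizer, or to a saddle point despite a non-zero initial signal.

Together these results determine how far Heavy Ball can be accelerated while preserving the sign (Corollary 1).

## 2 More related works

**Heavy Ball.** Polyak (1964) proves local acceleration. O'Neill & Wright (2017) show that convergence to a strict saddle is unlikely, which does not identify the limit. Muehlebach & Jordan (2021) and Orvieto (2026) treat Heavy Ball as a damped symplectic integrator and use modified energies. We borrow this technique in Appendix D.

For strongly convex functions with condition number $\kappa$, Orvieto obtains $O(\kappa^{3/4})$ iterations under a Lipschitz Hessian and $O(\sqrt\kappa\log\kappa)$ under analyticity. Our objective is a polynomial, yet our exponent $3/4$ cannot be improved, because the quantity that decides the sign is not the energy. Zhang & Peyré (2026) prove convergence of the continuous-time dynamics for linear networks under a condition relating the initial energy to the damping.

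**Phase retrieval and rank-one approximation.** Chen et al. (2019) analyze randomly initialized gradient descent with finitely many samples. Maunu & Molina-Fructuoso (2023) analyze momentum after spectral initialization. For (1), Jedra & Shah (2025) prove a global $\Delta^{-1}$ bound for a gradient method, and a $\Delta^{-1/2}$ bound for a Nesterov variant started within distance $O(\Delta^{3/2})$ of a minimizer.

Lanczos and the power method with momentum (De Sa et al., 2017) compute $w_*$ in $\tilde O(\Delta^{-1/2})$ steps, so we are not proposing a faster eigensolver. Our subject is the unmodified Algorithm 1. We know of no earlier threshold for its choice of minimizer on (1), and no earlier global bound for it that improves on $\Delta^{-1}$.

**Integrable systems.** The equation $\ddot w=-\nabla f(w)$ is the integrable system of Garnier (1919). It has an integrable discretization of McMillan type (McLachlan, 1993; Suris, 1994). The function $W$ below is a first integral of that discretization, and we claim no novelty for it. Lemma 1 reads momentum as over-relaxation for $W$; see Oseledets et al. (2021) for the local theory of over-relaxation in low-rank problems.

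The explicit orbit in Appendix C comes from a classical reflectionless potential (Kay & Moses, 1956), and we perturb it in the manner of Melnikov (1963). We verify every identity that we need.

## 3 Keeping the minimizer

### 3.1 Preliminaries

Choose coordinates so that $M$ is diagonal and $w_*=e_1$. Write $x:=w[1]$ for the signal, $w^\perp$ for the other coordinates, and $V:=\|w\|^2$. Define
$$
\gamma:=1-\beta,\qquad a:=\frac{\eta}{1+\beta},\qquad \theta_j:=\frac{1+a\lambda_j}{1+a},\qquad T(w):=\frac{(I+aM)w}{1+aV}.
$$
Set $n_t:=T(w_t)-w_t$ and $v_t:=T(w_t)-w_{t-1}$. Since $n_t=-a\nabla f(w_t)/(1+aV_t)$, Algorithm 1 is exactly
$$
w_{t-1}=T(w_t)-v_t,\qquad w_{t+1}=T(w_t)+\beta v_t+\eta V_t\,n_t. \tag{2}
$$
Apart from the last term, this is a damped reflection of $w_{t-1}$ through $T(w_t)$. We now give a function that such reflections can only increase:
$$
W(w,w'):=2xx'-x^2x'^2-\frac{(x-x')^2}{a}-\sum_{j\ge2}\frac{x^2w'[j]^2+x'^2w[j]^2-2\theta_jxx'w[j]w'[j]}{1-\theta_j^2}.
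$$
It is symmetric in its two arguments, and $W>0$ forces $xx'>0$.

Given $w$ with $x\ne0$, define coordinates and a norm for $e\in\mathbb R^d$ by
$$
g(e):=\frac{e[1]}x,\qquad b_j(e):=e[j]-\theta_jg(e)w[j],\qquad |e|_w^2:=\Big(\frac1a+V\Big)g(e)^2+\sum_{j\ge2}\frac{b_j(e)^2}{1-\theta_j^2}.
$$
Let $\langle\cdot,\cdot\rangle_w$ be the corresponding inner product.

**Lemma 1.** *If $x\neq0$, then*
$$
W(w,w')=x^2\big(u(w)-|w'-T(w)|_w^2\big),\qquad u(w):=\frac{2+a-V}{1+aV}.
$$

Put $W_t:=W(w_{t-1},w_t)$ and $k_t:=|v_t|_{w_t}^2$. Lemma 1, the symmetry of $W$, and (2) give
$$
W_t=x_t^2\big(u(w_t)-k_t\big),\qquad W_{t+1}-W_t=x_t^2\big(k_t-|\beta v_t+\eta V_tn_t|_{w_t}^2\big). \tag{3}
$$
This identity explains the exponent. During a large oscillation, $k_t$ is of order one and $|n_t|_{w_t}$ is of order $\sqrt\eta$. Damping contributes a gain of order $1-\beta$, while the term $\eta V_tn_t$ contributes an error of order $\eta^{3/2}$.

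### 3.2 Main results

**Theorem 1.** *There are absolute constants $c_0,c,C>0$ with the following property. Suppose that $\eta^{3/2}\le c_0(1-\beta)$, $\|w_0\|\le1$ and $x_0\ne0$. Then for all $t\ge0$, Algorithm 1 satisfies $x_tx_0>0$ and*
$$
\|w_t-\operatorname{sign}(x_0)w_*\|\le\frac{C}{|x_0|}e^{-c\nu t},\qquad \nu:=\min\Big\{1-\beta,\ \frac{\eta\Delta}{1-\beta}\Big\}.
$$

The proof is in Appendix B. It adds an explicit correction to $W_t$ that absorbs the error in (3).

**Remark 1.** The constants do not depend on $d$ or $M$. If $w_0$ is uniform on a sphere of fixed radius at most $1$, then $\log(1/|x_0|)=O(\log d)$ with high probability. So $O(\nu^{-1}\log(d/\zeta))$ iterations suffice for accuracy $\zeta$. No bound on the momentum is assumed.

**Remark 2.** The exponent $\nu$ cannot be improved even locally. At $w_*$, the multipliers in the direction $e_2$ are the roots $\varrho_1,\varrho_2$ of $\varrho^2-(1+\beta-\eta\Delta)\varrho+\beta$. Their product is $\beta$. The numbers $1-\varrho_i$ have sum $\gamma+\eta\Delta$ and product $\eta\Delta$, so one of them has modulus at most $2\eta\Delta/\gamma$. Hence $\max_i|\varrho_i|\ge1-2\nu$.

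**Remark 3.** The restriction on $\beta$ comes from the fixed step size. With the step size $\eta/(1+aV_t)$, the last term of (2) disappears. Then $W_t$ is non-decreasing for every $\beta\in[0,1]$, and the sign is preserved whenever $W_0>0$.

## 4 Losing the minimizer

### 4.1 Notations

Suppose that $M$ has rank at least two, and fix an eigenvalue $\lambda\in(0,1)$. If $w_0^\perp$ lies in its eigenspace, the iterates stay in the plane spanned by $w_*$ and $w_0^\perp$. We write $w=(x,z)$ in this plane, with $z_0=\|w_0^\perp\|$. In phase retrieval, $\lambda=1/3$ and every initial point has this form.

### 4.2 Crossing to the other side

**Theorem 2.** *There are $A,c_\lambda>0$, depending only on $\lambda$, such that the following holds whenever $\eta\le c_\lambda$ and $0\le1-\beta\le c_\lambda\eta^{3/2}$.*

*(a) If $\big|x_0/z_0^{1/\sqrt\lambda}-A\big|\le c_\lambda$ and $e^{-1/\sqrt\eta}\le x_0\le c_\lambda\sqrt\eta$, then $x_t<0$ for some $t$.*

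*(b) Fix $r>0$ and an integer $m\ge2$. Suppose also that $1-\beta\ge\eta^m$ and that $\eta$ is small enough in terms of $\lambda,r,m$. Then $\{w_0\in\mathbb R^d:\|w_0\|<r,\ x_0>0\}$ contains a non-empty open set from which $w_t\to-w_*$. It also contains a point from which $w_t$ converges to a saddle.*

*Proof (sketch; the full proof is in Appendices C and D).* For small $\eta$, the iterates follow a solution of $\ddot w=-\nabla f(w)$ that leaves the origin and returns to it. The errors in (3) could cancel over this excursion. We compute their sum on an explicit solution and show that they do not: $W_t$ ends at a negative value of order $\eta$. If the signal stayed positive, it would then decay exponentially, which is incompatible with this value of $W_t$. Part (b) follows by examining the boundary of the set of initial points whose signal stays positive. ∎

Part (a) can occur with constant probability under Gaussian initialization. In phase retrieval, take $d=\lceil1/\eta\rceil$ and $w_0\sim N(0,\varsigma^2I_d/d)$ with $\varsigma=d^{-(1+\sqrt3)/4}$. As $\eta\to0$, the ratio $x_0/z_0^{\sqrt3}$ converges in law to $N(0,1)$, and $|x_0|$ lies in the required range with probability tending to one.

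**Corollary 1.** *(i) With $\eta=c_0\sqrt\Delta$ and $1-\beta=\sqrt{\eta\Delta}$, Heavy Ball started in the unit ball preserves the sign and reaches accuracy $\zeta$ in $O\big(\Delta^{-3/4}\log\frac{2}{\zeta|x_0|}\big)$ iterations.*

*(ii) Let $M=\operatorname{diag}(1,1-\Delta,1/3)$ with $\Delta\le2/3$, and let $\eta\le c_{1/3}$. If $(\eta,\beta)$ preserves the sign from every initial point in the unit ball, then the linearization at $w_*$ has spectral radius at least $1-O(\Delta^{3/4})$.*

*Proof.* Part (i) is Theorem 1 with $\nu=\sqrt{c_0}\,\Delta^{3/4}$. In part (ii), Theorem 2(a) forces $\gamma>c_{1/3}\eta^{3/2}$. Thus $\nu\le\gamma^{1/4}(\eta\Delta/\gamma)^{3/4}=O(\Delta^{3/4})$, and Remark 2 applies. ∎

## 5 Discussion and conclusion

On (1), Heavy Ball agrees with gradient descent about the minimizer over a much larger range of momentum than energy arguments suggest. The reason is a second monotone quantity, inherited from an integrable system. The agreement ends when the discretization error in this quantity exceeds the gain from damping.

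Our phase retrieval results concern the population loss, and we have not determined how sampling noise moves the threshold. Theorem 2(b) also leaves open the limit of the iterates when $1-\beta$ is smaller than every power of $\eta$, although part (a) still gives a sign change there.

## A Simple lemmas

Let $\mu:=(1+a)/(1+aV)$ and $n:=T(w)-w$. Sums run over $j\ge2$. From the definitions,
$$
g(T(w))=\mu,\qquad b_j(T(w))=0,\qquad g(n)=\mu-1=\frac{a(1-V)}{1+aV},\qquad b_j(n)=-(1-\theta_j)w[j].
$$
Consequently,
$$
\langle e,n\rangle_w=g(e)(1-V)-\sum_j\frac{b_j(e)w[j]}{1+\theta_j}. \tag{4}
$$

**Proof of Lemma 1.** Write $g=g(w')$. The $j$-th summand in $W$ equals $x^2\big(b_j(w')^2/(1-\theta_j^2)+g^2w[j]^2\big)$. Hence
$$
W(w,w')/x^2=-1/a+2(1+1/a)g-|w'|_w^2.
$$
Now $\langle w',T(w)\rangle_w=(1+1/a)g$ and $|T(w)|_w^2-1/a=u(w)$. Completing the square proves the claim. ∎

In Appendices A and B all constants are absolute. We take $c_0$ small, which makes $a\le\eta\le c_0^{2/3}$ small. Define
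$$
\delta:=\frac{a\Delta}{1+a},\qquad p(w):=(1-x^2)^2+\|w^\perp\|^2,\qquad U(w):=x^2(2-V).
$$
Then $\delta\le1-\theta_j\le a$. When $V\le3$, the formulas above give
$$
|g(e)|+\|b(e)\|+\|e\|\le C\sqrt a\,|e|_w,\qquad |1-V|\le C\sqrt p,\qquad |n|_w^2\le Cap. \tag{5}
$$

**Lemma 2.** *If $x\ne0$, $V\le3$ and $|e|_w\le3$, then*
$$
U(w+e)-U(w)=x^2\Big(4\langle e,n\rangle_w+O\big(a|e|_w^2+a|n|_w^2\big)\Big).
$$

*Proof.* Write $g=g(e)$ and $b_j=b_j(e)$. We have $U(w+e)=x^2(1+g)^2(2-V-2w^\top e-\|e\|^2)$. By (5), the terms of degree at least two in $e$ are $O(ax^2|e|_w^2)$. Also,
$$
w^\top e=gV+g\sum_j b_j(n)w[j]+\sum_j b_jw[j].
$$
By (4), the linear term divided by $x^2$ is therefore
$$
2g(2-V)-2w^\top e=4\langle e,n\rangle_w-2g\sum_j b_j(n)w[j]-2\sum_j\frac{b_j\,b_j(n)}{1+\theta_j}.
$$
The last two terms are $O(a|e|_w|n|_w)$ by (5). ∎

## B Proof of Theorem 1

By symmetry, assume $x_0>0$. Write $p_t:=p(w_t)$ and $D_t:=p_t+k_t$. Our Lyapunov function is
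$$
\mathcal W_t:=W_t+\alpha\big(U(w_t)-U(w_{t-1})\big),\qquad \alpha:=\frac{2\eta^2}{\gamma}.
$$
The hypothesis gives $\alpha\sqrt a\le2\eta$. When working at a fixed time $t$, we omit $t$ and write $|\cdot|$ for $|\cdot|_{w_t}$ on vectors.

### B.1 The sign is preserved

**Lemma 3.** *For all $t\ge0$ we have $x_t>0$, $V_t\le3$ and $k_t\le3$. Moreover,*
$$
|\mathcal W_t-W_t|\le C\eta x_t^2D_t,\qquad \frac{x_0^2}2\le\mathcal W_t\le3x_t^2,\qquad \mathcal W_{t+1}\ge\mathcal W_t+\frac\gamma2x_t^2k_t .
$$

*Proof.* At $t=0$ we have $v_0=n_0$, so $k_0=O(a)$. Since $u(w_0)\ge1$, equation (3) gives $\mathcal W_0=W_0\ge x_0^2/2$.

Suppose that $x_t>0$, $V_t\le3$, $k_t\le3$ and $\mathcal W_t\ge x_0^2/2$. By (2),
$$
w_{t-1}-w_t=n-v,\qquad w_{t+1}-w_t=\beta v+(1+\eta V)n.
$$
Both vectors satisfy the hypothesis of Lemma 2. Together with (5), this gives $x_{t+1}/x_t=1+O(\sqrt a)$ and
$$
|U(w_{t\pm1})-U(w_t)|\le C\sqrt a\,x_t^2D_t. \tag{6}
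$$
The bound on $|\mathcal W_t-W_t|$ follows. So does $\mathcal W_t\le3x_t^2$, because $u\le2+a$ and $D_t\le10$.

Adding the two expansions from Lemma 2 yields
$$
\begin{aligned}
\frac{U(w_{t+1})-2U(w_t)+U(w_{t-1})}{x^2}&=4(2+\eta V)|n|^2-4\gamma\langle v,n\rangle_w+O(ak+a|n|^2)\\
&\ge6|n|^2-C(a+\gamma^2)k .
\end{aligned}
$$
By convexity, $|\beta v+\eta Vn|^2\le\beta k+9\eta^2|n|^2/\gamma$. Using (3), we obtain
$$
\frac{\mathcal W_{t+1}-\mathcal W_t}{x^2}\ge\big(\gamma-C\alpha(a+\gamma^2)\big)k+\Big(6\alpha-\frac{9\eta^2}\gamma\Big)|n|^2\ge\frac\gamma2k .
$$
The last step uses $\alpha(a+\gamma^2)\le2(c_0^2+\eta^2)\gamma$.

In particular $\mathcal W_{t+1}>0$. By (3) and (6), $u(w_{t+1})-k_{t+1}\ge-C\eta\ge-1/10$. This gives $k_{t+1}\le3$ and $V_{t+1}\le(2.1+a)/(1-a/10)\le3$, completing the induction. ∎

### B.2 A cross term

Lemma 3 measures progress only through $k_t$. As usual for damped systems, we add a cross term to control $p_t$. For $xx'>0$, let
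$$
\Psi(w,w'):=\frac{x'^2-x^2}{a}\Big(1-\frac1{xx'}\Big)+\frac4{xx'}\sum_j\frac{x^2w'[j]^2-x'^2w[j]^2}{1-\theta_j^2},
$$
and set $\Psi_t:=\Psi(w_{t-1},w_t)$.

**Lemma 4.** *We have $|\Psi_t|\le CD_t/\sqrt\delta$ and $\Psi_{t+1}-\Psi_t\le-p_t+C(1+\gamma^2/\delta)k_t$.*

*Proof.* Let $w=w_t$ and $w'=T(w)+e$ with $|e|\le3$. Put $\rho:=x'/x=\mu+g(e)=1+O(\sqrt a)$. Since $w'[j]=\theta_j\rho w[j]+b_j(e)$,
$$
\Psi(w,w')=\frac{(\rho^2-1)(x^2-1/\rho)}a-4\rho\|w^\perp\|^2+4\sum_j\frac{2\theta_jw[j]b_j(e)+b_j(e)^2/\rho}{1-\theta_j^2}.
$$
The first numerator equals $2(\rho-1)(x^2-1)+O((\rho-1)^2)$. Thus (5) gives
$$
\Psi(w,T(w)+e)=B+\Lambda(e)+O(\sqrt a\,p+|e|^2), \tag{7}
$$
where
$$
B:=2(x^2-1)(1-V)-4\|w^\perp\|^2,\qquad \Lambda(e):=\frac{2(x^2-1)g(e)}a+8\sum_j\frac{\theta_jw[j]b_j(e)}{1-\theta_j^2}.
$$
We have $B=-2(1-x^2)^2-2(1+x^2)\|w^\perp\|^2\in[-8p,-2p]$. Cauchy–Schwarz gives $|\Lambda(e)|\le C\sqrt{p/\delta}\,|e|$. Substituting the coordinates of $n$ gives $\Lambda(n)=O(p)$.

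Since $\Psi$ is antisymmetric, $-\Psi_t$ is (7) with $e=-v$. This proves the first claim. Similarly, $\Psi_{t+1}$ is (7) with $e=\beta v+\eta Vn$. Adding the two and using the linearity of $\Lambda$,
$$
\Psi_{t+1}-\Psi_t\le-4p+C\gamma\sqrt{pk/\delta}+C\sqrt a\,p+Ck.
$$
Young's inequality proves the second claim. ∎

### B.3 The convergence rate

Expanding (3) gives
$$
1-W_t=\frac{(1-x_t^2)^2+(a+x_t^2)\|w_t^\perp\|^2}{1+aV_t}+x_t^2k_t .
$$
If $x_t^2\ge1/6$, this identity and Lemma 3 show that $1-\mathcal W_t\asymp D_t$. If $x_t^2<1/6$, then $0<\mathcal W_t\le1/2$, and both quantities are of order one. In either case,
$$
D_t\asymp1-\mathcal W_t\asymp\min\{1,\log(1/\mathcal W_t)\}.
$$

Let $\mathcal L_t:=\log(1/\mathcal W_t)+\epsilon\nu\Psi_t$ for a small absolute constant $\epsilon$. Since $\nu\le\sqrt{\eta\Delta}\le C\sqrt\delta$, Lemma 4 gives $\mathcal L_t\ge0$ and $D_t\asymp\min\{1,\mathcal L_t\}$. Since $\nu\le\gamma$ and $\nu(1+\gamma^2/\delta)\le C\gamma$, Lemmas 3 and 4 give
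$$
\mathcal L_{t+1}-\mathcal L_t\le-\log\Big(1+\frac{\gamma k_t}6\Big)-\epsilon\nu p_t+C\epsilon\gamma k_t\le-c\nu\min\{1,\mathcal L_t\}.
$$
The derivative of $L\mapsto\log(e^L-1)$ is at least $1/\min\{1,L\}$. Hence $e^{\mathcal L_t}-1$ contracts by a factor $e^{-c\nu}$ at every step. Finally $e^{\mathcal L_0}\le C/x_0^2$, and $x_t>0$, so
$$
\|w_t-w_*\|^2\le p_t\le C(e^{\mathcal L_t}-1)\le Ce^{-c\nu t}/x_0^2 .\qquad\blacksquare
$$

## C Proof of Theorem 2(a)

In Appendices C and D we work in the plane. Thus $M=\operatorname{diag}(1,\lambda)$ and $\Delta=1-\lambda$, and constants may depend on $\lambda$. Put $\kappa:=\sqrt\lambda$, $h:=\sqrt{2a}\asymp\sqrt\eta$, and $H(w,\dot w):=\frac12\|\dot w\|^2+f(w)$. Define
$$
J:=x\dot z-z\dot x,\qquad R:=V\big(2x\dot x(1-V)-xzJ\big).
$$

### C.1 An excursion with non-zero drift

**Lemma 5.** *The system $\ddot x=(1-V)x$, $\ddot z=(\lambda-V)z$ has a solution on $\mathbb R$ with the following properties.*

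1. *$x>0$, the state $(w,\dot w)$ decays exponentially at $\pm\infty$, and $\dot x/x\to-1$ at $+\infty$.*
2. *As $s\to-\infty$, $e^{-s}x(s)\to X>0$ and $e^{-\kappa s}z(s)\to Z>0$.*
3. *$I:=\int_{\mathbb R}R\,ds>0$.*

*Proof.* For $\phi\in\mathbb R$, let $u_1:=\sinh s$, $u_2:=\cosh(\kappa s+\phi)$, and $\tau:=u_2\dot u_1-u_1\dot u_2>0$. Set
$$
x:=\sqrt{2\Delta}\,u_2/\tau,\qquad z:=-\kappa\sqrt{2\Delta}\,u_1/\tau,\qquad \psi:=\log\tau .
$$
Differentiation gives $\dot\tau=\Delta u_1u_2$ and $\tau\ddot\tau-\dot\tau^2=\Delta(u_2^2+\lambda u_1^2)$. Thus $V=2\ddot\psi$, and
$$
\frac{d^2}{ds^2}\frac{u_i}\tau=\frac{\ddot u_i}\tau-\frac{2\dot u_i\dot\tau}{\tau^2}+\frac{u_i}\tau\Big(\frac{\ddot\tau}\tau-V\Big).
$$
The right side equals $(\lambda-V)u_1/\tau$ for $i=1$ and $(1-V)u_2/\tau$ for $i=2$. So we have a solution, and properties 1 and 2 follow from the formulas. Also $J=-2\kappa\Delta/\tau$ and $\dot J=-\Delta xz$, whence $xzJ=J^2\dot\psi/\Delta$.

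To compute $I$, first note that $\int Vx\dot x=\int(x-\ddot x)\dot x=0$. Next, $xzJ=\frac12x^2\dot V-x\dot xV$. Integrating by parts gives $\int VxzJ=-\frac32\int V^2x\dot x$. Therefore
$$
I=\frac13\int VxzJ=\frac{8\lambda\Delta}{3}\int\tau^{-2}\dot\psi\,\ddot\psi\,ds .
$$
We have $2e^{-\phi}\tau(s)=\tau_*(s)+e^{-2\phi}\tau_*(-s)$, where
$$
\tau_*(s):=e^{\kappa s}(\cosh s-\kappa\sinh s)=\sqrt\Delta\,e^{\kappa s}\cosh(s-\operatorname{artanh}\kappa).
$$
As $\tau$ is a positive combination of exponentials with exponents in $[-2,2]$, we have $|\dot\psi|\le2$ and $0\le\ddot\psi\le4$. Also $\tau_*^{-2}$ is integrable. By dominated convergence and a shift of $s$, as $\phi\to\infty$ the number $e^{2\phi}I$ tends to a positive multiple of
$$
\int e^{-2\kappa s}\operatorname{sech}^4 s\,(\kappa+\tanh s)\,ds=\frac\kappa2\int e^{-2\kappa s}\operatorname{sech}^4 s\,ds>0 .
$$
The equality is an integration by parts. Any sufficiently large $\phi$ proves the lemma. ∎

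Fix this solution and set $A:=2X/(2Z)^{1/\kappa}$. If Theorem 2(a) fails for every $c_\lambda$, there is a sequence of runs with $x_t\ge0$ for all $t$ and
$$
h\to0,\qquad \gamma=o(h^3),\qquad x_0=o(h),\qquad \log(1/x_0)=O(1/h),\qquad x_0/z_0^{1/\kappa}\to A .
$$
In fact $x_t>0$ for all $t$, since a first zero would be followed by $x_{t+1}=-\beta x_{t-1}<0$. We derive a contradiction.

Put $\dot w_t:=(w_t-w_{t-1})/h$ and $q_t:=\dot x_t/x_t$. Algorithm 1 becomes
$$
\dot w_{t+1}=\beta\dot w_t-\tfrac{1+\beta}2h\nabla f(w_t),\qquad w_{t+1}=w_t+h\dot w_{t+1}. \tag{8}
$$

### C.2 Leaving the origin

Let $s_t:=th-\bar s$, where $x_0e^{\bar s}=2X$. Then $\bar s\to\infty$, $\bar s=O(1/h)$, and $z_0e^{\kappa\bar s}\to2Z$.

Let $(y,\omega)$ be either $(x,1)$ or $(z,\kappa)$. Define
$$
\ell_{t+1}=(1+\beta+\eta\omega^2)\ell_t-\beta\ell_{t-1},\qquad \ell_{-1}=\ell_0=1 .
$$
This sequence is non-decreasing, and its characteristic roots are $e^{\pm\omega h+O(h^3)}$. Hence $\ell_t/\ell_{t-1}=1+O(h)$, and $\ell_t=(1+O(h))\cosh(\omega th)$ whenever $s_t\le0$.

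The ratio $\chi_t:=y_t/(y_0\ell_t)$ satisfies
$$
\ell_t\ell_{t+1}(\chi_{t+1}-\chi_t)=-\eta\sum_{i=0}^t\beta^{t-i}V_i\ell_i^2\chi_i .
$$
While $s_t\le0$ and both ratios lie in $[1/2,2]$, we have $V_t\le Ce^{2\kappa s_t}$. It follows that
$$
|\chi_{t+1}-\chi_t|\le Che^{2\kappa s_t},\qquad |\chi_{t+1}-1|\le Ce^{2\kappa s_t}.
$$
By induction, these bounds hold whenever $s_t\le-S_0$, for a sufficiently large constant $S_0$. In this range the state and $q_t$ are bounded, and $x_t\le Ce^{s_t}$.

Pass to a subsequence along which the state at time $-S_0$ converges. Since (8) is a consistent one-step scheme, $(w_t,\dot w_t)$ converges to a solution of $\ddot w=-\nabla f(w)$, uniformly for $s_t$ in bounded intervals. The limiting ratios are $x/(Xe^s)$ and $z/(Ze^{\kappa s})$. They tend to $1$ at $-\infty$, so they solve
$$
\chi(s)=1-\int_{-\infty}^s\frac{1-e^{-2\omega(s-s')}}{2\omega}\,V(s')\chi(s')\,ds',\qquad V=X^2e^{2s}\chi_x^2+Z^2e^{2\kappa s}\chi_z^2 .
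$$
On a sufficiently negative half-line, this system is a contraction on pairs of functions bounded by $2$. The limit is therefore the solution of Lemma 5.

### C.3 The drift over one excursion

Suppose that the state and $q_t$ are bounded. Since $v_t=h\dot w_t+n_t$, we have $g(v_t)=hq_t+O(h^2)$ and $b_2(v_t)=h(\dot z_t-q_tz_t)+O(h^2)$. Also $1-\theta_2^2=\Delta h^2+O(h^4)$, $\eta=h^2+O(h^5)$, and $|n_t|_{w_t}=O(h)$. Substituting into (3) and (4) gives
$$
W_t/x_t^2=2-V_t-2q_t^2-(\dot z_t-q_tz_t)^2/\Delta+O(h), \tag{9}
$$
$$
W_{t+1}-W_t=-h^3R_t+O\big((h^4+\gamma)x_t^2\big),\qquad R_t=O(x_t^2). \tag{10}
$$

Fix a large $S$, and let $N$ be the first index with $s_N\ge S$. Appendix C.2 and the positivity of $x(s)$ justify (10) for all $t\le N$. We have $W_0=O(x_0^2)=o(h^2)$. Summing (10), with the initial tail controlled by $x_t\le Ce^{s_t}$, yields
$$
W_N=-h^2\Big(\int_{-\infty}^SR\,ds+o(1)\Big)\le-\tfrac12Ih^2. \tag{11}
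$$

### C.4 The signal cannot stay positive

First, $q_t>-6$ for every $t$. Indeed, (8) gives $\dot x_{i+1}\le\beta\dot x_i+hx_i$. If $\dot x_t\le-6x_t$, induction gives $x_i\le x_t$ and $\dot x_i\le-3x_t+2x_t=-x_t$ for the next $\lceil1/h\rceil$ steps. The signal would then become non-positive.

The solution of Lemma 5 has zero energy, and (8) changes $H$ by $O(h^2)$ per step on bounded sets. So $H_t=o(1)$ for $N\le t\le N':=N+\lceil h^{-3/2}\rceil$. On this range the state is bounded independently of $S$. All constants below are also independent of $S$.

Define $Q:=2\Delta+z^2$, $\tilde q:=q-z\dot z/Q$, and $H_z:=\frac12\dot z^2+\frac14z^4-\frac\lambda2z^2$. Note that $H_z\le H+x^2/2$. For bounded $q_t$, completing the square in (9) gives
$$
-\frac{\Delta W_t}{x_t^2}=Q_t\tilde q_t^{\,2}+\frac{4\Delta}{Q_t}(H_{z,t}-\Delta)+\Delta x_t^2+O(h).
$$
Hence there is $c_1\in(0,1/2)$ such that, for small $h$ and bounded $q_t$,
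$$
W_t<0\ \text{ and }\ x_t\le c_1\quad\Longrightarrow\quad|\tilde q_t|\ge c_1. \tag{12}
$$

We claim that, for $S$ large enough and all $N\le t\le N'$,
$$
\tilde q_t\le-c_1,\qquad x_t\le Cx_Ne^{-c_1h(t-N)/2},\qquad W_t\le-\tfrac14Ih^2 .
$$
At $t=N$ this follows from Lemma 5 and (11). Suppose that it holds up to time $t$.

* We have $-6<q_i\le C$ for $N\le i\le t$. So (8) gives $q_{t+1}=q_t+O(h)$ and $\tilde q_{t+1}=\tilde q_t+O(h)<0$.
* At each of these steps, $\log(x/\sqrt Q)$ changes by $h\tilde q_i+O(h^2)\le-c_1h/2$. This proves the bound on $x_{t+1}$.
* By (10), $|W_{t+1}-W_N|\le Ch^3\sum_{i=N}^tx_i^2\le Ch^2x_N^2$. For large $S$ this is at most $Ih^2/4$, and also $x_{t+1}\le c_1$.

Now (12) gives $\tilde q_{t+1}\le-c_1$, which proves the claim.

At $t=N'$, the claim and (9) give $\frac14Ih^2\le|W_t|\le Cx_t^2\le Ce^{-c_1/\sqrt h}$. This is false for small $h$. ∎

## D Proof of Theorem 2(b)

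### D.1 A modified energy

Put $\xi_t:=\dot w_t-\frac h2\nabla f(w_t)$. Then
$$
w_{t+1}=w_t+h\beta\xi_t-\tfrac{h^2}2\nabla f(w_t),\qquad \xi_{t+1}=\beta\xi_t-\tfrac h2\big(\nabla f(w_t)+\nabla f(w_{t+1})\big). \tag{13}
$$
This is the damping $\xi\mapsto\beta\xi$ followed by one Störmer–Verlet step.

We use the following standard result (Hairer et al., 2006, Chapters III and IX). There is a function $\tilde H=H+\sum_{i=1}^mh^{2i}H_i$ that changes by $O(h^{2m+3})$ in one Verlet step, uniformly on bounded sets. Each $H_i$ is a linear combination of iterated Poisson brackets with $2i+1$ factors, each factor being $f$ or $\frac12\|\xi\|^2$. In particular, $H_i$ is a polynomial, is even in $\xi$, and vanishes to second order at every equilibrium.

There are five equilibria: the origin, the saddles $(0,\pm\kappa)$, and $\pm w_*$, each with $\xi=0$. All are non-degenerate. So on bounded sets, $G:=\|\xi\|^2+\|\nabla f(w)\|^2$ is comparable to the squared distance to the nearest equilibrium. On bounded sets we have three estimates.

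* The change of $\tilde H$ in a Verlet step is a polynomial in $(h,w,\xi)$. It is divisible by $h^{2m+3}$ and vanishes to second order at the equilibria. It is thus $O(h^{2m+3}G)$, which is $O(h\gamma G)$ because $\gamma\ge\eta^m$.
* The damping changes $\tilde H$ by $-\frac{1-\beta^2}2\|\xi\|^2+O(h^2\gamma\|\xi\|^2)\le-\frac\gamma2\|\xi\|^2$.
* By (13), one iteration changes $\xi^\top\nabla f$ by at most $-h\|\nabla f\|^2+Ch\|\xi\|^2+Ch^2G$.

Let $\mathcal E:=\tilde H+\epsilon\frac\gamma h\,\xi^\top\nabla f$ for a small constant $\epsilon$. For small $h$ we conclude that
$$
\mathcal E=H+O(h^2G),\qquad \mathcal E_{t+1}\le\mathcal E_t-c\gamma G_t. \tag{14}
$$

We may assume $r\le\kappa$. Let $\mathcal D$ be the half-disc $\{\|w_0\|<r,\ x_0>0\}$. On $\mathcal D$ we have $\mathcal E_0\le(-\lambda/4+Ch^2)\|w_0\|^2<0$. By (14) and induction, the orbit stays in the compact set $\{H\le1\}$, and $G_t\to0$. Its steps tend to zero, so it converges to a single equilibrium. This equilibrium is not the origin.

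Let $f_S:=-\lambda^2/4$ be the saddle value. If $x_tx_{t+1}\le0$, then (13) gives $|x_t|\le2h\|\xi_t\|$. We also have $f\ge f_S+\frac14(z^2-\lambda)^2-\frac12x^2$ and $\|\nabla f\|^2\le C\big(x^2+z^2(z^2-\lambda)^2\big)$. Therefore
$$
x_tx_{t+1}\le0\quad\Longrightarrow\quad\mathcal E_t\ge f_S+\tfrac14\|\xi_t\|^2+\big(\tfrac14-Ch^2z_t^2\big)(z_t^2-\lambda)^2. \tag{15}
$$
So a sign change requires $\mathcal E_t\ge f_S$, with equality only at a saddle. When $z_t=0$, it requires $\mathcal E_t\ge0$.

### D.2 Convergence to the opposite minimizer

Fix $h$ and $\gamma$. Consider a state in $\{H\le1\}$ with $V_t\ge1$ and $\mathcal E_t\le f_S$. By (15), $x_tx_{t+1}>0$. By (14), $\mathcal E_{t+1}<f_S$, since either $G_t>0$ or the state is a minimizer. Both conclusions are open conditions. By compactness, there is $\epsilon_1>0$ such that
$$
V_t\ge1,\quad \mathcal E_t\le f_S+\epsilon_1\quad\Longrightarrow\quad x_tx_{t+1}>0,\quad \mathcal E_{t+1}<f_S. \tag{16}
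$$

Let $\mathcal A\subset\mathcal D$ consist of the initial points with $x_t\ge0$ for all $t$. This set is closed in $\mathcal D$. By (15) it contains the points with $z_0=0$. By part (a) it is not all of $\mathcal D$ when $\eta$ is small. Since $\mathcal D$ is connected, some $\bar w_0\in\mathcal A$ is a limit of points $w_0^{(i)}\in\mathcal D\setminus\mathcal A$.

Let $t_i$ be the first index with $x^{(i)}_{t_i+1}<0$. The signal started from $\bar w_0$ is always strictly positive, so $t_i\to\infty$. By (14) and (15), $\mathcal E_t^{(i)}\ge f_S$ for $t\le t_i$. Passing to the limit, the orbit of $\bar w_0$ has $\mathcal E_t\ge f_S$ for every $t$. It therefore converges to a saddle, which proves the last assertion of (b).

Along that orbit, $\mathcal E_t<f_S+\epsilon_1$ at some finite time. Hence, for large $i$, the orbit of $w_0^{(i)}$ has $\mathcal E_t<f_S+\epsilon_1$ for all $t\ge t_i$. Fix such an orbit. From time $t_i+1$, and as long as $V_t<1$,
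$$
x_{t+1}-x_t=\beta(x_t-x_{t-1})+\eta(1-V_t)x_t<0 .
$$
If this continues forever, the limit has a negative signal and equals $-w_*$. Otherwise we reach a time with $x_t<0$ and $V_t\ge1$. By (16) and (15), the orbit then stays below the saddle level and never changes sign again. Its limit is again $-w_*$.

Finally, the eigenvalues of $\nabla^2f(-w_*)$ in $\mathbb R^d$ lie in $(0,2]$. Since $\eta$ is small and $\beta<1$, the point $-w_*$ is an attracting fixed point of Algorithm 1. Its basin is therefore open and contains a neighborhood of $w_0^{(i)}$ in $\mathbb R^d$. ∎
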